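# The Limits of Shared Names: Distributed Labeling with Name-Consistent Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data set with $c$ classes is divided among teachers who label $\alpha c$ instances each, extra labels are needed to reconcile their class names. Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) proposed the $C^4$ algorithm for teachers who use the true name of a class with probability $p$. They asked whether the label efficiency can be close to $1$ when $p$ is close to $1$. We show that it cannot. As $p\to1$ the optimal efficiency tends to exactly $\alpha/(\alpha+1-e^{-\alpha})$, although it equals $1$ at $p=1$. We then bound how far $C^4$ can be improved. For all $\alpha$ and $p<1$, no algorithm can save more than half of its extra labels. For fixed $p\in(0,1)$ and $\alpha\to0$, the best possible improvement on its guarantee is of order exactly $\alpha^2$. The discontinuity at $p=1$ persists when a vanishing probability of failure is allowed.

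## 1 Introduction

People who label images for a large data set usually share most of their vocabulary. A volunteer sorting photographs of birds may separate all the species correctly and misname only a few. If nobody ever misnames a species, one label per photograph is enough. It is tempting to expect that rare naming mistakes add only a little to this cost.

The difficulty is that a wrong name looks like a right one. Every class that a teacher reports must be checked against the work of other teachers, however unlikely it is to be misnamed. When the classes are many and each teacher sees few instances, these checks cost almost as much as the original labeling.

In this paper we measure this cost in the distributed labeling model of Gilad-Bachrach et al. (2009), and compare it with the cost of their algorithm.

### 1.1 Relevant literature

Gilad-Bachrach et al. (2009) proved that the efficiency is at most $2\alpha/(1+\alpha)$ when names carry no information. For name-consistent teachers they gave the $C^4$ algorithm but no impossibility result, and they left the behavior near $p=1$ open. We know of no later bound for name-consistent teachers.

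Without informative names, the task is to learn a partition from queries. Liu and Mukherjee (2022) found the exact deterministic complexity for pairwise queries, and Lutz et al. (2021) studied the average case. Black et al. (2025) determined the complexity up to constant factors for queries that return the partition of a bounded set. These bounds do not apply when names can reveal classes. Mazumdar and Saha (2017) considered side information in the form of a similarity matrix, and observed that error-free algorithms must still pay for verification.

We borrow three ideas. The first is to move an unverified group of instances to an unused class, as Liu and Mukherjee (2022) do when the number of classes is unknown. The second, which they also use, is to count the components spanned by each pair of classes. It comes from the study of uniquely colorable graphs (Truszczyński, 1984; Xu, 1990). The third is that with two random classes, separate components behave like independent coins, as in the average-case analysis of the majority problem (Alonso et al., 1997).

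### 1.2 The name-consistent labeling problem

There are $n$ instances with unknown classes $y\in[c]^n$. A *teacher* is an injective map $\pi$ from $[c]$ to a set of names containing $[c]$. A *population* is a distribution over teachers. It is *$p$-consistent* if $\Pr[\pi(a)=a]\ge p$ for every class $a$.

At each step, an algorithm chooses a *batch* of at most $l=\lfloor\alpha c\rfloor$ instances. A new teacher is drawn independently and reports $\pi(y_i)$ for each instance $i$ in the batch, at a cost of one label per instance. The algorithm may be adaptive and randomized. Except in Section 4, it must output the true partition with probability one for every $y\in[c]^n$.

**Definition 1.** Let
$$L(n,c)=\sup_{\mathcal P}\ \inf_{\mathbf{alg}}\ \max_{y}\ E[\text{number of labels}],$$
where $\mathcal P$ ranges over the $p$-consistent populations. The *optimal overhead* and *optimal efficiency* are
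$$h^*(\alpha,p)=\limsup_{c\to\infty}\limsup_{n\to\infty}\frac{L(n,c)}n-1,\qquad f^*(\alpha,p)=\frac1{1+h^*(\alpha,p)} .$$

Our lower bounds on the overhead thus apply to algorithms that know the population. They also hold with lower limits in place of upper limits. Our algorithm does not need to know the population.

Throughout, $0\le p<1$, $q=1-p$, and
$$Q(\alpha)=\frac{1-e^{-\alpha}}{\alpha},\qquad U(\alpha)=\frac1{1-qQ(q\alpha)} .$$
In this notation, the guarantee for $C^4$ (Gilad-Bachrach et al., 2009, Theorem 4) is an overhead of
$$h_4(\alpha,p)=Q(\alpha)U(\alpha)=\frac{1-e^{-\alpha}}{\alpha-1+e^{-q\alpha}} .$$

A *block* is a maximal set of instances in one batch that received the same name. We write $B$ for the total number of blocks in a run. A *group* is a maximal set of instances connected by the blocks reported so far. An instance is *fresh* if no teacher has seen it, in which case it is a group by itself. In terms such as $o(n)$, the values of $c$ and $l$ are fixed.

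### 1.3 Main results

In Section 2 we modify $C^4$ and obtain an overhead strictly below $h_4$. Section 3 shows how little room there is for such improvements. We first answer the open question by proving
$$\lim_{p\to1^-}f^*(\alpha,p)=\frac1{1+Q(\alpha)} .$$
This limit is about $0.61$ at $\alpha=1$ and tends to $1/2$ as $\alpha\to0$. Next we show that for all parameters
$$\frac1{\alpha+p}\le h^*(\alpha,p)<h_4(\alpha,p)\le\frac2{\alpha+p} .$$
Finally, for fixed $p\in(0,1)$ and $\alpha\to0$, we prove that $h_4-h^*=\Theta(\alpha^2)$. In particular,
$$f^*(\alpha,p)=\frac p{1+p}+\frac{1-p+p^2}{2(1+p)^2}\,\alpha+O(\alpha^2).$$
Section 4 treats algorithms that may fail with vanishing probability. The jump at $p=1$ remains for every $\alpha$, and its size is unchanged for $\alpha\le1/3$.

## 2 A label-efficient algorithm

The procedure Finish below is the second phase of $C^4$, arranged in rounds. Our addition is to finish half of each teacher's blocks first. Their classes are then ruled out for the other half, and blocks with the same excluded classes are more likely to match.

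The algorithm keeps one representative of each class found so far. To classify an instance *directly* is to compare it with these representatives in pairs, making it a new representative if none matches. This costs at most $2c$ labels. For sorting purposes, a name outside $[c]$ is read as $1$.

> **Algorithm 1: The two halves algorithm**
>
> **Input:** $n$ unlabeled instances. **Output:** their partition into classes.
>
> 1. Shuffle the instances and send them in batches of size $l$. Classify the remainder directly.
> 2. Order the blocks of each batch by their smallest instance. Call the first $j=\lfloor lQ(\alpha)/2\rfloor$ blocks *early* and the others *late*. Keep one instance of each block, with its name.
> 3. Run Finish on the early blocks.
> 4. Sort the late blocks by the set of early classes in their batch. Run Finish separately on each part.
>
> **Finish.** Repeat the following $\lceil\sqrt n\,\rceil$ times. Sort the instances into piles by their latest name. Shuffle each pile, send it in batches of size $l$, and classify its remainder directly. Keep one instance of each block, with its new name. After the last round, classify the remaining instances directly and propagate the classes back.

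**Theorem 1.** *Let $\alpha'=2\alpha/(1+e^{-\alpha})$. Then*
$$h^*(\alpha,p)\le Q(\alpha)\,\frac{U(\alpha)+U(\alpha')}2<h_4(\alpha,p).$$

We first bound the cost of Finish. Let $\phi_s(w)=s(1-(1-1/s)^w)$ and $\gamma_s=(1+\phi_s(ql))/l$.

**Lemma 1.** *Suppose Finish receives $N\le n$ instances from at most $s$ classes, of which $W$ have a wrong name. If $\gamma_s<1$, its expected cost is at most*
$$\frac{N+\phi_s'(ql)\,(W-qN)}{1-\gamma_s}+O(\sqrt n).$$

**Proof:** By convexity of $x\mapsto(1-x)^w$, the expected number of classes among $w$ independent draws from at most $s$ classes is at most $\phi_s(w)$. The function $\phi_s$ is increasing and concave.

Consider a pile of $N'$ instances, $W'$ of them wrongly named. Its correctly named instances share one class. Hence $l$ independent draws from it contain on average at most
$$1+\phi_s(lW'/N')\le l\gamma_s+l\phi_s'(ql)\,(W'/N'-q)$$
classes. A batch can be coupled with independent draws so that they differ with probability at most $l^2/N'$. This changes the expected number of blocks by at most $l^2$ per pile. Summing over the piles, the first round leaves on average at most
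$$\gamma_sN+\phi_s'(ql)(W-qN)+O(1)$$
instances.

The partition of a batch does not depend on the teacher, and each block is misnamed with probability at most $q$. In later rounds the term $W-qN$ therefore has nonpositive expectation, so the expected size shrinks by the factor $\gamma_s$, up to $O(1)$. Summing the geometric series gives the claim, since direct classification costs $O(\sqrt n)$ in expectation. ∎

**Proof** *(of Theorem 1)*: Instances are joined only when one teacher gives them the same name, so the output is correct.

Step 1 costs $n+O(1)$ labels. By the same coupling, it produces on average at most $n\phi_c(l)/l+O(1)$ blocks, of which at most $nj/l$ are early. Apply Lemma 1 with $s=c$ in step 3, and with $s=c-j$ to each of the at most $2^c$ parts in step 4. Whether a block is early does not depend on the names. Thus in each of these two steps the total of the terms $W-qN$ has nonpositive expectation.

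As $c\to\infty$ we have $l/(c-j)\to\alpha'>\alpha$. The cost per block tends to $U(\alpha)$ in step 3 and to $U(\alpha')<U(\alpha)$ in step 4. The overhead is therefore at most
$$Q(\alpha)U(\alpha')+\tfrac12Q(\alpha)\bigl(U(\alpha)-U(\alpha')\bigr).\qquad∎$$

## 3 The optimal efficiency

In this section the classes are drawn independently and uniformly from $[m]$, where $m=c-1$. A lower bound on the average cost is also a lower bound on the worst case. The *transcript* consists of the algorithm's random seed, its batches, and the names returned so far.

### 3.1 Nearly consistent teachers

**Theorem 2.** *For all $\alpha>0$ and $0<p<1$,*
$$Q(\alpha)\le h^*(\alpha,p)\le Q(\alpha)/p .$$
*Consequently $f^*(\alpha,p)\to1/(1+Q(\alpha))$ as $p\to1^-$.*

The proof rests on the following lemma, which charges one extra label to each block. Call a population *fallible* if every injective assignment of names in $[c]$ to at most $l$ classes has positive probability.

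**Lemma 2.** *If the population is fallible and $y\in[c-1]^n$, then almost surely each class that occurs ends as a single group, and the algorithm uses at least $n-c+B$ labels.*

**Proof:** Suppose some class ends as two or more groups. Move one of them to the unused class $c$, and call the resulting input $y'$. Every batch has the same partition under $y'$ as under $y$. By fallibility, a sequence of batches, names and output that has positive probability under $y$ also has positive probability under $y'$. The output cannot be correct for both.

A batch with $N$ instances and $D$ blocks reduces the number of groups by at most $N-D$. This number falls from $n$ to at most $c$, which gives the bound. ∎

In the *mixed population*, a teacher is an *expert* with probability $p$ and uses the true names. Otherwise the teacher uses a uniformly random permutation of $[c]$. This population is $p$-consistent and fallible.

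**Proof** *(of Theorem 2)*: Use the mixed population. Given the transcript, the classes of the fresh instances are independent and uniform. By concavity, a batch with $F$ fresh instances has on average at least $\phi_m(F)\ge F\phi_m(l)/l$ blocks. By Lemma 2, at most $c$ instances are never sent. Hence
$$E[B]\ge(n-c)\,\phi_m(l)/l .$$
Since $\phi_m(l)/l\to Q(\alpha)$, Lemma 2 gives the lower bound. The upper bound follows from Theorem 1 and $U(\alpha)\le1/p$. ∎

### 3.2 Arbitrary consistency

Theorem 2 counts only the blocks that contain fresh instances. When $\alpha$ and $p$ are both small, most blocks arise later, and we need a different count.

**Theorem 3.** *For all $\alpha>0$ and $0\le p<1$,*
$$\frac1{\alpha+p}\le h^*(\alpha,p)<h_4(\alpha,p)\le\frac2{\alpha+p}.$$

For classes $a<b$, let $I_{ab}$ be the set of instances of class $a$ or $b$. Let $G_{ab}$ be the graph on $I_{ab}$ in which two instances are adjacent if they have shared a batch. Let $K_{ab}$ be its final number of components.

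**Lemma 3.** *Let the classes be independent and uniform in $[m]$, for any $m\le c$, and let the population be mixed. Every algorithm satisfies*
$$(l+pm)\,E[B]\ge(m-1)n-\sum_{a<b}E[K_{ab}].$$

**Proof:** Add to $G_{ab}$ a root, adjacent to every instance seen by an expert. Since $\sum_{a<b}|I_{ab}|=(m-1)n$, the total number of components in these rooted graphs falls during the run by at least $(m-1)n-\sum K_{ab}$. We bound the fall caused by one batch, whose number of blocks we denote by $D$.

Fix $a<b$. Condition on the transcript, on which past teachers were experts, on $I_{ab}$, and on the classes outside $I_{ab}$. The likelihood of a non-expert's answer depends only on the partition of the batch. Each component without the root therefore has two possible labelings, which differ by exchanging $a$ and $b$, and these choices are independent and uniform.

Suppose the batch meets $k\ge1$ components. Choose one instance of the batch in each. At most one of these is connected to the root, so the probability that all have the same class is $2^{1-k}$. Let $X_{ab}$ be the number of instances of $I_{ab}$ in the batch if both classes occur there, and $0$ otherwise. Its conditional expectation is at least
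$$k(1-2^{1-k})\ge k-1 .$$

The number of components falls by $k-1$, and by at most one more if the teacher is an expert. Each instance is counted in $D-1$ of the variables $X_{ab}$, so $\sum X_{ab}\le lD$. The batch meets at most $mD$ of the sets $I_{ab}$, and the type of the teacher is independent of $D$. The expected total fall is thus at most $(l+pm)E[D]$. Summing over the batches proves the lemma. ∎

**Proof** *(of Theorem 3)*: For $m=c-1$, Lemma 2 gives $K_{ab}\le2$. Lemmas 2 and 3 then give $h^*\ge1/(\alpha+p)$. The middle inequality is Theorem 1.

For the last inequality, use $e^{-q\alpha}\ge e^{-\alpha}(1+p\alpha)$ in the denominator of $h_4$. After clearing denominators, it suffices to show that
$$(\alpha-2-p)e^\alpha+2+p+\alpha+2p\alpha=p\alpha-\frac{p\alpha^2}2+\sum_{k\ge3}\frac{(k-2-p)\alpha^k}{k!}$$
is nonnegative. The right side is at least $p\alpha(1-\alpha/2+\alpha^3/24)$, and the expression in parentheses is at least $1/3$. ∎

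### 3.3 Many classes

When $\alpha\to0$ with $p$ fixed, Theorems 2 and 3 give $h^*\to1/p$. We now determine the next term.

**Theorem 4.** *Fix $p\in(0,1)$. As $\alpha\to0$,*
$$h^*(\alpha,p)=\frac1p-\frac{1-p+p^2}{2p^2}\,\alpha+O(\alpha^2),\qquad h_4(\alpha,p)-h^*(\alpha,p)=\Theta(\alpha^2).$$

The linear term comes from chance matches between instances that have not yet been named correctly. An algorithm would gain by collecting such instances in the same batch. We need a population that prevents this.

Let $\kappa=\lceil pc\rceil$ and $M=c-\kappa$. Each teacher *knows* a uniformly random set of $\kappa$ classes and names them correctly. The names of the other $M$ classes are permuted uniformly among them. In this subsection, $\alpha$ is small in terms of $p$, $c$ is large, and implied constants depend only on $p$. In particular $4l\le\min(\kappa,M)$, so the population is fallible.

A block is *recognized* if its teacher knows its class. For a group $x$ we use the following terms.

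- $y_x$ is its class, and $k_x$ is the number of its blocks, which is also the number of its teachers.
- Its *neighbors* are the instances outside $x$ that have shared a batch with a member of $x$.
- $N_x$ is the set of all names its teachers used on their batches. Thus $|N_x|\le k_xl$.
- Its *luck* is the number of its teachers who used the name $y_x$ for some block.
- It is *hidden* if none of its blocks is recognized, its luck is at most $1$, and $k_x\le1/(8\alpha)$. We write $u_x$ for the indicator of this event.
- It is *spoiled* if $k_x\ge1$ and its latest name is $c$ or the class of a neighbor.

Fresh instances are hidden. These properties of a group do not change until it is sent again, and a hidden group can be formed only from hidden groups.

Let $\mathcal F_x$ consist of the transcript, the classes of the instances outside $x$, and the recognition status of the blocks outside $x$. It determines whether $x$ is spoiled. It also determines $u_{x'}$, $y_{x'}$ and the luck of every other group $x'$.

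**Lemma 4.** *For every group $x$ and class $a$,*
$$E\bigl[u_x\mathbf 1_{y_x=a}\mid\mathcal F_x\bigr]\le\frac{1+O((k_x+1)\alpha)+O(\mathbf 1_{a\in N_x})}{c}\;E[u_x\mid\mathcal F_x].\tag{1}$$
*In particular, the left side is $O(1/c)\,E[u_x\mid\mathcal F_x]$. If $x$ is neither fresh nor spoiled, then*
$$\frac1q\,E[u_x\mid\mathcal F_x]\le1+O(k_x\alpha)\,E[u_x\mid\mathcal F_x].\tag{2}$$

**Proof:** We may assume $k_x\le1/(8\alpha)$, since otherwise $u_x=0$.

Consider a teacher with $i$ recognized blocks and $d$ unrecognized blocks. Suppose the classes and names of the unrecognized blocks together form a set of size $e$. Given the classes, the probability of these names and recognition statuses, when they are consistent, is
$$\frac{(\kappa)_i\,(M)_e}{(c)_{i+e}\,(M)_d},\tag{3}$$
where $(z)_j=z(z-1)\cdots(z-j+1)$. Given $\mathcal F_x$, the probability of a state of $x$ is proportional to the product of (3) over its teachers.

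First consider the states in which no block of $x$ is recognized. The class of a neighbor has weight zero. Call a class in $[m]$ *plain* if it is neither a neighbor's class nor in $N_x$. There are at least $m-2k_xl$ plain classes. They all have the same weight $w$, and each makes $x$ hidden.

For any other possible class, each teacher who used it as a name has $e$ smaller by one. This multiplies (3) by
$$\frac{c-i-e+1}{M-e+1}\in[1,r],\qquad r=\frac c{M-2l}=O(1).$$
A hidden state has at most one such factor, so its weight is at most $rw$. The total weight of the hidden states lies between $(m-2k_xl)w$ and $(c+rk_xl)w$. Since $2k_xl\le c/4$, this proves (1).

For (2), consider the state in which $y_x$ equals the latest name of $x$ and only its latest block is recognized. This state is possible because $x$ is not spoiled, and it is not hidden. Compare it with a plain state. The factors of the earlier teachers do not decrease. For the latest teacher, $(i,d,e)$ becomes $(i+1,d-1,e-2)$, which multiplies (3) by
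$$\frac{(\kappa-i)(c-i-e+1)(M-d+1)}{(M-e+2)(M-e+1)}\ge\frac{pc}q\,(1-O(\alpha)).$$
Writing $v=E[u_x\mid\mathcal F_x]$ and using the upper bound on the hidden weight, we get $1-v\ge(p/q)(1-O(k_x\alpha))v$. This rearranges to (2). ∎

**Proof** *(of Theorem 4)*: The *inputs* of a batch are the groups it meets. Below, $\sum_x$ runs over the inputs of all batches, and $\sum_{x\ne x'}$ runs over ordered pairs of inputs of the same batch. A block $b$ is *pure* if all its inputs are hidden. We write $k_b$ for the number of blocks in the group it produces. Define
$$A=E\sum_xu_x,\qquad V=E\sum_xu_x(k_x+1)^2,\qquad T=E\sum_{b\text{ pure}}k_b^2 .$$
Let $Z$ and $R$ be the expected numbers of pure and impure blocks, so that $E[B]=Z+R$. We may assume the expected cost is finite, and then all these quantities are finite.

*Step 1: hidden groups are small.* Every hidden input is fresh or was produced by an unrecognized pure block. A pure block is unrecognized with probability $M/c\le q$, independently of $k_b$. Hence $Z\le A\le n+qZ$, and so $A\le n/p$.

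For a pure block, $k_b$ is at most the sum of $k_x+1$ over its inputs. Expanding the square and applying (1) to the cross terms gives
$$T\le V+O(1/c)\,E\sum_{x\ne x'}u_xu_{x'}(k_x+1)(k_{x'}+1)\le(1+O(\alpha))V.$$
Since $(k+1)^2\le(1+p)k^2+1+1/p$, we also have
$$V\le n+(1-p^2)T+O(Z).$$
For small $\alpha$, it follows that $V=O(n)$ and $T=O(n)$.

*Step 2: exceptional groups are rare.* Given the teacher's known classes, the name of an unrecognized block is uniform over $M$ values. It spoils the resulting group with probability at most $(k_bl+1)/M$. Thus
$$E\sum_xu_x\mathbf 1_{x\text{ spoiled}}=O(\alpha T)=O(\alpha n).\tag{4}$$

Next we count the unrecognized pure blocks that fail to produce a hidden group. Those with $k_b>1/(8\alpha)$ number at most $64\alpha^2T$ in expectation. All the others have luck at least $2$.

Summing (1) over $a\in N_x$ shows that the expected number of hidden inputs with luck $1$ is $O(\alpha V)=O(\alpha n)$. To reach luck $2$, such an input must either match another hidden input, or have its class used as a name by the new teacher, who does not know that class. The first event has conditional probability $O(\alpha)$ by (1). The second has conditional probability at most $l/M=O(\alpha)$. In total, $O(\alpha^2n)$ blocks fail in expectation.

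By Lemma 2, all but at most $c$ of the hidden groups ever present are later used as inputs. Therefore
$$A\ge n-c+(q-1/c)Z-O(\alpha^2n).\tag{5}$$

*Step 3: matches between hidden inputs.* Let $P$ be the expected number of unordered pairs of hidden inputs that fall in the same block. Apply (1) to $x$ with $a=y_{x'}$. To bound the resulting term with $y_{x'}\in N_x$, apply (1) again to $x'$. This gives
$$2P\le\frac1c\,E\sum_{x\ne x'}u_xu_{x'}+O(\alpha^2V).$$

Put $\omega_x=1$ if $x$ is fresh and $\omega_x=q$ otherwise. Since $t+1/t\ge2$ for $t>0$,
$$\sum_{x\ne x'}u_xu_{x'}\le\sum_{x\ne x'}\omega_{x'}u_{x'}\cdot\frac{u_x}{\omega_x}.$$
For fresh $x$ the last factor is $1$. For spoiled $x$ we use (4). For all other $x$ we condition on $\mathcal F_x$ and use (2). The expectation of the right side is then at most
$$l\,E\sum_{x'}\omega_{x'}u_{x'}+O(l\alpha n)\le l\,(qA+pn)+O(l\alpha n).$$
With $A\le n/p$ we obtain
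$$P\le\frac{1-p+p^2}{2p}\,\alpha n+O(\alpha^2n).\tag{6}$$

*Step 4: counting blocks.* A hidden input falls in an impure block only if its class is the class of a non-hidden input of the batch. By (1), this happens $O(\alpha)R$ times in expectation. A pure block with $j$ inputs contains $\binom j2\ge j-1$ pairs. Hence
$$Z\ge A-P-O(\alpha)R .$$
For small $\alpha$ the coefficient of $R$ is at most $p$. Substituting (5) yields
$$(p+1/c)(Z+R)\ge n-c-P-O(\alpha^2n).$$
Together with (6) and Lemma 2, this proves
$$h^*(\alpha,p)\ge\frac1p-\frac{1-p+p^2}{2p^2}\,\alpha-O(\alpha^2).$$

Finally,
$$h_4=\frac{1-\alpha/2}{p+q^2\alpha/2}+O(\alpha^2)$$
has the same two leading terms, so $h_4-h^*=O(\alpha^2)$. In the other direction, $\alpha'-\alpha=\alpha^2/2+O(\alpha^3)$ and $U'(0)=-q^2/(2p^2)$. Theorem 1 therefore gives
$$h_4-h^*\ge\frac{q^2}{8p^2}\,\alpha^2-O(\alpha^3).\qquad∎$$

## 4 Labeling with a small probability of failure

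Lemma 2 uses an absent class and an algorithm that never errs. The discontinuity at $p=1$ depends on neither. In this section the population is mixed and the classes are independent and uniform in $[c]$, so every class appears with high probability.

**Theorem 5.** *Let $p<1$, and suppose that for each $c$ an algorithm outputs the true partition with probability tending to $1$ as $n\to\infty$. Then its overhead is at least*
$$\max\left\{Q(2\alpha),\ \frac{1-\alpha}{\alpha+p}\right\}.$$
*If $\alpha\le1/3$, its overhead is also at least $Q(\alpha)$.*

We may assume that the expected cost is $O(n)$. The next lemma takes the place of Lemma 2.

**Lemma 5.** *For such an algorithm, $E[K_{ab}]=o(n)$ for all $a<b$.*

**Proof:** Every permutation has probability at least $\mu=q/c!$. Condition on the final transcript, on $I_{ab}$, and on the classes outside $I_{ab}$. Each component of $G_{ab}$ has two possible labelings. A batch meets at most one component, so the components are conditionally independent.

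If $k$ batches meet a component, each of its labelings has probability at most $1/(1+\mu^k)$. The output is correct for at most two labelings of $I_{ab}$. The conditional probability of success is therefore at most $2\prod(1+\mu^k)^{-1}$, with the product taken over the components.

If $K_{ab}\ge\varepsilon n$ and at most $n/\varepsilon$ labels were used, then at least $\varepsilon n/2$ components have $k\le2/\varepsilon^2$, and the product tends to zero. By Markov's inequality, $\Pr[K_{ab}\ge\varepsilon n]\le O(\varepsilon)+o(1)$. Since $\varepsilon>0$ is arbitrary, the lemma follows. ∎

**Proof** *(of Theorem 5)*: Consider a final group of class $a$ with $k$ blocks, where $k(l-1)<c-1$. Some other class $b$ never shared a batch with it, so the group is a component of $G_{ab}$. By Lemma 5, the expected number of such groups is $o(n)$.

In particular, only $o(n)$ instances remain fresh on average. Call a label a *repeat* if its instance was labeled before, and let $J$ be the number of repeats. The expected cost is $n+E[J]-o(n)$.

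*The bound $Q(2\alpha)$.* Count the components of $G_{ab}$ among the instances seen so far. A batch that meets $I_{ab}$ and has $j$ repeats in it increases this count by at least $1-j$. Each repeat belongs to $c-1$ pairs. If batch $t$ has $F_t$ fresh instances, summing over batches and pairs gives
$$(c-1)E[J]\ge\binom c2\,E\sum_t\bigl(1-(1-2/c)^{F_t}\bigr)-o(n).$$
By concavity,
$$E[J]\ge\frac c{2l}\bigl(1-(1-2/c)^l\bigr)\,n-o(n),$$
and the coefficient of $n$ tends to $Q(2\alpha)$.

*The bound $(1-\alpha)/(\alpha+p)$.* Assume $\alpha<1$. The blocks of a group are connected by shared instances, so a group with $k$ blocks contains at least $k-1$ repeats. On average, all but $o(n)$ final groups have at least $1/\alpha$ blocks. Thus $E[J]\ge(1-\alpha)E[B]-o(n)$. Now apply Lemma 3 with $m=c$, together with Lemma 5.

*The bound $Q(\alpha)$ for $\alpha\le1/3$.* Call a block *new* if it contains an instance that was fresh when sent. A final group has at least as many repeats as new blocks, unless all its blocks are new, in which case it falls short by at most one. On average, all but $o(n)$ of the groups that fall short have at least four blocks, and hence at least three repeats inside new blocks. Therefore
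$$E[J]\ge E[\text{new blocks}]-\tfrac13E[\text{repeats in new blocks}]-o(n).$$

Consider a batch with $F=zc$ fresh instances. Each class occurs among them with probability $\psi=1-(1-1/c)^F\ge1-e^{-z}$, independently of the other instances. The batch contributes to the right side at least
$$\psi\left(c-\frac{l-F}3\right)\ge F\left(Q(z)-\frac{\alpha-z}3\right)\ge FQ(\alpha).$$
The last step uses $-Q'(x)=\int_0^1te^{-tx}\,dt\ge e^{-1/3}/2>1/3$ for $x\le1/3$. Summing over the batches completes the proof. ∎

## 5 Conclusions and further research

Nearly consistent teachers are substantially more expensive than perfectly consistent ones. Any positive probability of misnaming forces $Q(\alpha)$ extra labels per instance, which is what $C^4$ spends as $p\to1$. More generally, the overhead guaranteed by $C^4$ is within a factor of two of the optimum everywhere, and for fixed $p\in(0,1)$ it is correct through the first order in $\alpha$.

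We have not determined $f^*(\alpha,p)$ exactly at fixed $\alpha>0$ and $p<1$. The coefficient of $\alpha^2$ in Theorem 4 is open, as is the leading constant when $p$ and $\alpha$ vanish at the same rate. For algorithms that may fail and $\alpha>1/3$, we place the limiting overhead as $p\to1$ only between $Q(2\alpha)$ and $Q(\alpha)$.
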